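# Laplacian Pseudo-inverses from One Deleted Row: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a connected undirected graph with at least two nodes. The main theorem of Liao, Li, Dai, Chen and Wang expresses the pseudo-inverse of the Laplacian $L$ through the inverse of the submatrix $L_v$ that omits the row and column of a node $v$. A companion theorem does the same for the normalized Laplacian. We prove both by one cancellation. Take the matrix of orthonormal eigenvectors with nonzero eigenvalues and delete its row $v$. The result is square and invertible, and it cancels from the formula, leaving the spectral definition of the pseudo-inverse. The proof needs no Penrose equations, block multiplication or auxiliary generalized inverse. It applies to every real symmetric matrix whose kernel is spanned by one vector that is nonzero at $v$. The identities are known; our contribution is the proof.

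## 1 Introduction

A connected undirected graph with $n\ge2$ nodes, adjacency matrix $A$ and degree matrix $D$ has a combinatorial Laplacian $L=D-A$ and a normalized Laplacian $\mathcal L=D^{-1/2}LD^{-1/2}$. Both are singular, so applications use their Moore–Penrose pseudo-inverses $L^\dagger$ and $\mathcal L^\dagger$. The diagonal of $L^\dagger$ determines electrical closeness centrality, and the trace of $\mathcal L^\dagger$ is Kemeny's constant.

Liao et al. [1] estimate these quantities by sampling spanning trees and loop-erased walks. Their method rests on a theorem that recovers $L^\dagger$ from $L_v^{-1}$ [1, Theorem 3.1], together with its normalized version [1, Theorem 3.2]. Such formulas have a longer history. Meyer [2] and Kirkland, Neumann and Shader [3] gave them for the group inverse, and Boley [4, Theorem 1(c)] gave a Moore–Penrose statement that contains both.

The earlier proofs that we know all have to recover the deleted part of $L$. Some rebuild row and column $v$ and then verify the four Penrose equations. The shortest, which is folklore, solves a linear system with equation $v$ left out, shows that this equation holds anyway, and then converts the solution into the pseudo-inverse.

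In this paper, we show that the recovery step is unnecessary. The pseudo-inverse is defined by a factorization $L=U\Lambda U^T$ in which $U$ has $n$ rows and $n-1$ columns. Deleting node $v$ makes $U$ square, so $L_v$ is a product of square matrices and can be inverted factor by factor. The paper contributes the following.

**One proof for both Laplacians.** Theorem 3.1 gives both formulas of [1], for every connected graph with $n\ge2$ and every node $v$. It also establishes that the submatrix is invertible. Section 3.2 compares the proof with the earlier ones.

**Short derivations of the consequences.** We obtain the entrywise formulas of [1] without case distinctions, and the reductions of electrical closeness centrality and Kemeny's constant to $L_v^{-1}$. The sampling algorithms of [1] and their analysis are not treated here.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes and $m$ edges. We write $\mathbf d$ for its degree vector, $\boldsymbol\pi=\mathbf d/2m$ for the stationary distribution, $P=D^{-1}A$ for the transition matrix, and $\vec 1$ for an all-one vector of the appropriate length. A subscript $v$ deletes entry $v$ from a vector, or row and column $v$ from a square matrix. Entry $v$ of a vector $x$ is $x(v)$. In block matrices, $v$ is listed last.

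Since $x^TLx=\sum_{\{a,b\}\in E}(x(a)-x(b))^2$ and $G$ is connected, the kernel of $L$ is spanned by the unit vector $\vec1/\sqrt n$. The kernel of $\mathcal L$ is therefore spanned by the unit vector $\sqrt{\boldsymbol\pi}$, where the root is taken entrywise. Neither vector has a zero entry.

**Pseudo-inverse.** Let $M$ be a real symmetric $n\times n$ matrix whose kernel is spanned by a unit vector $z$. Complete $z$ to an orthonormal eigenbasis. Put the other $n-1$ eigenvectors in the columns of $U$, and their nonzero eigenvalues in the diagonal matrix $\Lambda$. Then
$$
M=U\Lambda U^T,\qquad M^\dagger=U\Lambda^{-1}U^T,\qquad UU^T=I-zz^T. \tag{1}
$$
The middle equation is the definition of the pseudo-inverse, and it is the one adopted in [1, Section 2]. The last says that the orthogonal matrix $(U\ \ z)$ has orthonormal rows.

**Electrical closeness centrality (ECC).** The ECC of a node $u$ is
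$$\mathbf c(u)=\frac{n-1}{Tr(L^\dagger)+n(L^\dagger)_{uu}}.$$

**Kemeny's constant (KC).** We use its spectral form, $\kappa(G)=Tr(\mathcal L^\dagger)$.

## 3 Theoretical results

We first prove the main theorem and specialize it to the two Laplacians. We then review the existing proofs, and finally note that the cancellation does not depend on symmetry.

### 3.1 From $L_v^{-1}$ to the pseudo-inverses

**Theorem 3.1.** *Let $M$ be a real symmetric $n\times n$ matrix, $n\ge2$, whose kernel is spanned by a unit vector $z$ with $z(v)\ne0$. Let $B$ be $I-zz^T$ with column $v$ deleted. Then $M_v$ is invertible and*
$$
M^\dagger=B\,M_v^{-1}B^T .
$$

*Proof.* Delete row $v$ of $U$ to get a square matrix $W$. By (1),
$$
M_v=W\Lambda W^T,\qquad B=UW^T .
$$
If $Wx=0$, then $Ux$ vanishes outside entry $v$ and is orthogonal to $z$. As $z(v)\neq0$, this forces $Ux=0$, so $x=0$. Thus $W$ and $M_v$ are invertible, and
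$$
BM_v^{-1}B^T=UW^T\,(W\Lambda W^T)^{-1}\,WU^T=U\Lambda^{-1}U^T=M^\dagger.\qquad\blacksquare
$$

In block form, $B=\begin{pmatrix}I-z_vz_v^T\\-z(v)\,z_v^T\end{pmatrix}$. The choices $(M,z)=(L,\vec1/\sqrt n)$ and $(M,z)=(\mathcal L,\sqrt{\boldsymbol\pi})$ give the two theorems of [1] exactly as stated there.

**Corollary 3.2** ([1, Theorems 3.1 and 3.2]). *For every connected undirected graph with $n\ge2$ and every node $v$,*
$$
L^\dagger=\begin{pmatrix}I-\frac1n\vec1\vec1^T\\[2pt]-\frac1n\vec1^T\end{pmatrix}L_v^{-1}\begin{pmatrix}I-\frac1n\vec1\vec1^T&\ -\frac1n\vec1\end{pmatrix},
$$
$$
\mathcal L^\dagger=\begin{pmatrix}I-\sqrt{\boldsymbol\pi_v}\sqrt{\boldsymbol\pi_v}^T\\[2pt]-\sqrt{\boldsymbol\pi(v)}\sqrt{\boldsymbol\pi_v}^T\end{pmatrix}\mathcal L_v^{-1}\begin{pmatrix}I-\sqrt{\boldsymbol\pi_v}\sqrt{\boldsymbol\pi_v}^T&\ -\sqrt{\boldsymbol\pi(v)}\sqrt{\boldsymbol\pi_v}\end{pmatrix}.
$$

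To read off the entries, let $H$ be $L_v^{-1}$ padded with zeros in row and column $v$. The first formula becomes $L^\dagger=(I-\frac1n\vec1\vec1^T)H(I-\frac1n\vec1\vec1^T)$. For the second, the padded form of $\mathcal L_v^{-1}$ is $D^{1/2}HD^{1/2}$, and $(I-\sqrt{\boldsymbol\pi}\sqrt{\boldsymbol\pi}^T)D^{1/2}=D^{1/2}(I-\vec1\boldsymbol\pi^T)$. Hence, for all $s,t\in V$,
$$
(L^\dagger)_{st}=H_{st}-\tfrac1n(H\vec1)(s)-\tfrac1n(H\vec1)(t)+\tfrac1{n^2}\vec1^TH\vec1, \tag{2}
$$
$$
(\mathcal L^\dagger)_{st}=\sqrt{\mathbf d(s)\mathbf d(t)}\,\Big(H_{st}-(H\boldsymbol\pi)(s)-(H\boldsymbol\pi)(t)+\boldsymbol\pi^TH\boldsymbol\pi\Big). \tag{3}
$$
These contain all eight cases in [1, Equations (1)–(8)].

**Discussion.** The hypothesis $z(v)\neq0$ enters only through invertibility. In [1], the invertibility of $L_v$ is taken as known. If we do likewise, the square factor $W$ of $L_v=W\Lambda W^T$ is automatically invertible, and the proof shrinks to its two displayed lines. The eigenvectors do not appear in the final formula, so they never have to be computed.

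### 3.2 Existing proofs

We describe the two earlier routes in the notation of Theorem 3.1, with $Q=I-zz^T$.

**Verifying the Penrose equations.** Boley [4] takes this route. So do Liao et al., once for each Laplacian, in proofs that are included in the arXiv source file of [1]. One uses $Mz=0$ to rebuild the deleted row and column, which gives
$$
M=\begin{pmatrix}I\\-z_v^T/z(v)\end{pmatrix}M_v\begin{pmatrix}I&\ -z_v/z(v)\end{pmatrix}.
$$
Block multiplication shows that $X=BM_v^{-1}B^T$ satisfies $MX=XM=Q$, $MXM=M$ and $XMX=X$. Penrose's uniqueness theorem [5] then identifies $X$ with $M^\dagger$.

**Grounding a node.** This folklore argument is the shortest earlier proof that we know. It has three steps.

1. Prove that $M_v$ is invertible, and pad $M_v^{-1}$ with zeros to an $n\times n$ matrix $K$.
2. Recover the deleted equation. For $b\perp z$, the residual $MKb-b$ vanishes outside entry $v$ and is orthogonal to $z$, so it is zero. Hence $MKQ=Q$.
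3. Multiply by $M^\dagger$ and use the identities $M^\dagger M=Q$ and $M^\dagger Q=M^\dagger$ to get $QKQ=M^\dagger$.

A common variant proves $MKM=M$ in step 2 and expands $M^\dagger=M^\dagger(MKM)M^\dagger$ in step 3.

**Comparison.** The proof in Section 3.1 keeps the invertibility check and replaces steps 2 and 3 by the rule for inverting a product. It establishes no intermediate equation such as $MKQ=Q$ or $MKM=M$, and it uses no property of $M^\dagger$ beyond its definition. The grounding argument is already short, so the saving lies in the number of ingredients more than in the number of lines. That argument does have the merit of avoiding eigenvectors when the pseudo-inverse is defined by the Penrose equations instead of (1).

### 3.3 The cancellation without symmetry

The proof works because the size of the submatrix equals the rank. The same lines therefore give the following standard generalization, which includes the nonsymmetric formula for the pseudo-inverse in [4, Theorem 4(c)].

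**Proposition 3.3.** *Let $N$ be a real matrix of rank $r\ge1$ with an invertible $r\times r$ submatrix $N_{S,T}$. Let $C$ consist of the columns $T$ of the orthogonal projector onto the row space of $N$. Let $R$ consist of the rows $S$ of the orthogonal projector onto its column space. Then $N^\dagger=C\,(N_{S,T})^{-1}R$.*

*Proof.* Take a compact singular value decomposition $N=X\Sigma Y^T$, so that $N^\dagger=Y\Sigma^{-1}X^T$ and the two projectors are $YY^T$ and $XX^T$. Let $X_S$ and $Y_T$ consist of the rows $S$ of $X$ and the rows $T$ of $Y$. The factors in $N_{S,T}=X_S\Sigma Y_T^T$ are square, hence invertible, and
$$
C\,(N_{S,T})^{-1}R=YY_T^T\,(X_S\Sigma Y_T^T)^{-1}\,X_SX^T=Y\Sigma^{-1}X^T.\qquad\blacksquare
$$

## 4 Formulas for ECC and KC

Both applications involve a trace, which we compute first.

**Lemma 4.1.** *Under the hypotheses of Theorem 3.1,*
$$
Tr(M^\dagger)=Tr(M_v^{-1})-z_v^TM_v^{-1}z_v=Tr(M_v^{-1})-\frac{(M^\dagger)_{vv}}{z(v)^2}.
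$$

*Proof.* We have $B^TB=WW^T=I-z_vz_v^T$. So $Tr(M^\dagger)=Tr(M_v^{-1}B^TB)$ gives the first equality. Row $v$ of $B$ is $-z(v)z_v^T$, so $(M^\dagger)_{vv}=z(v)^2\,z_v^TM_v^{-1}z_v$, which gives the second. $\blacksquare$

**Electrical closeness centrality.** For $M=L$, the lemma reads $Tr(L^\dagger)=Tr(H)-\frac1n\vec1^TH\vec1$. When we add $n(L^\dagger)_{uu}$ from (2), the terms in $\vec1^TH\vec1$ cancel. For every node $u$,
$$
\mathbf c(u)=\frac{n-1}{Tr(H)+nH_{uu}-2(H\vec1)(u)} .
$$
Thus ECC depends only on the diagonal and the row sums of $L_v^{-1}$, the two quantities estimated in [1, Section 4].

**Kemeny's constant.** The matrix $\mathcal L_v=D_v^{1/2}(I-P_v)D_v^{-1/2}$ is similar to $I-P_v$. For $M=\mathcal L$, the lemma therefore gives
$$
\kappa(G)=Tr\big((I-P_v)^{-1}\big)-\frac{(\mathcal L^\dagger)_{vv}}{\boldsymbol\pi(v)},
$$
which is the identity underlying [1, Section 5].

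## 5 Further related work

**Submatrix formulas.** For symmetric matrices the group inverse equals the pseudo-inverse, so the formulas of [2, 3] apply to undirected graphs. Jacobsen and Tien [6, Proposition 2] restate the result of Kirkland et al. in zero-padded form. Ranjan, Zhang and Boley [7, Theorem 1] give the converse passage from $L^\dagger$ to $L_v^{-1}$. Cohen, Elliott and Pearce [8] represent the pseudo-inverse of a matrix with zero row and column sums by an inverse of one dimension less.

**Skeleton decompositions.** Restricting singular vectors to selected rows is a standard device in the analysis of skeleton and CUR decompositions; see Hamm and Huang [9]. Our proof applies that device to the Laplacian. Karpowicz and Strang [10, Theorems 4–6] recently treated pseudo-inverses and generalized inverses built from rank-preserving sketches, of which deleting a node is a special case. Their proofs use fundamental subspaces and Penrose identities. We know of no earlier derivation of Corollary 3.2 by cancelling $W$, although an argument this elementary may have been noticed before.

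## 6 Conclusion

For a connected undirected graph, deleting one row of the matrix of eigenvectors with nonzero eigenvalues leaves an invertible square matrix. Cancelling this matrix proves the formulas for both $L^\dagger$ and $\mathcal L^\dagger$ directly from the definition of the pseudo-inverse. The reductions of electrical closeness centrality and Kemeny's constant to $L_v^{-1}$ then follow by reading off diagonal entries and traces.
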